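# Rational Anti-coordination Through a Lossy Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents who compete for a few exclusive resources must come to act differently. Cigler and Faltings showed that cooperative agents can learn to do so from a "stupid" random signal that is unrelated to the game. Self-interested agents have no reason to follow their rule, and later work enforced cooperation with payments or a monitoring authority. How much can identical rational agents achieve with the signal alone?

We answer this question for $N$ agents with discount factor $\delta$ who share $C$ channels with public feedback. If everybody receives the signal, the ratio of the optimal welfare to that of the best symmetric equilibrium is at least exponential in $(1-\delta)N/C$.

An unreliable signal is far better. Let $C\ge2$, and let each agent miss each signal independently with probability $p$. The ratio is then $(1+o(1))(N/C)^{\gamma}$, where $\gamma=\ln\delta/\ln(1-p)$, as $\delta\to1$ and $N/C\to\infty$ at any relative rate. The horizon needed for efficiency falls from order $N/C$ to order $\log(N/C)$.

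This value is attained by an exact sequential equilibrium whose play converges to the efficient and perfectly fair correlated equilibrium. No coordinator who broadcasts over the same lossy link can do asymptotically better.

## 1. Introduction

A wireless channel carries one transmission at a time, and a charging station serves one car. When many copies of the same program compete for such resources, most of them have to give way. Cigler and Faltings (2013) showed how they can decide who does. Their agents observe a common random signal and learn a collision-free allocation for each of its values. The result is an efficient correlated equilibrium (Aumann, 1974), which becomes fairer as the number of signal values grows.

That solution requires agents who are willing to back off. An agent who never does so, a *bully*, ends up with a channel of her own. Cigler and Faltings (2014) therefore went on to study symmetric equilibria of the repeated game, and called the resulting loss of welfare the *price of anonymity*. They found that it is infinite when the first winners keep their channels, and reduced it by charging for access. Danassis and Faltings (2019) instead introduced authorities that enforce quotas. These papers analyze particular conventions. They leave open how good the *best* symmetric equilibrium is when no outside help is available.

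To see the difficulty, take two channels and a large population. A signal that everybody sees cannot single out anybody. Whatever one agent does to obtain a channel, every other agent could do too. Agents therefore keep entering until collisions have consumed almost all of the prize.

Now suppose that each agent occasionally misses the signal. After logarithmically many rounds, only a handful of agents have missed nothing. They have won a lottery that cost nothing to enter. They also share a secret, the sum of all the signals, about which everybody else knows nothing. Two of them can prove this in public by swapping the two channels according to the secret, without ever colliding. A bully fails this test. We show that a protocol built on this idea is an equilibrium, and that it is asymptotically the best one.

Write $H=1/(1-\delta)$ for the agents' horizon. Our contributions are as follows:

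- We determine the price of anonymity with a lossy signal up to a factor $1+o(1)$. It equals $(N/C)^{\ln\delta/\ln(1-p)}$, so it tends to 1 as soon as $H$ grows faster than $\log(N/C)$.

- We attain this value with a sequential equilibrium that uses no payments, identities or authority. Its long-run throughput is 100%, and all agents get exactly equal shares. For fixed $\delta$, the number of signal values is independent of $N$.

- We prove that with a perfect signal, the price of anonymity is $\exp(\Omega(N/(CH)))$. A horizon of order $N/C$ is then necessary for efficiency, and we show that this order is right whenever $N\ge C\ln C$.

Our model differs from that of Cigler and Faltings (2013) in three ways. Our agents know $N$, they see the outcome on every channel, and they notice when they have missed a signal.

Section 2 defines the game and states the main theorem. Section 3 presents the protocol, and Section 4 proves that it is an equilibrium. Section 5 analyzes its convergence and fairness. Section 6 shows that it is optimal and treats the perfect signal. Section 7 discusses related work, and Section 8 concludes.

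## 2. Preliminaries

In this section we define the game, the quantity we want to determine, and a stage equilibrium that serves as a building block.

### 2.1 The Repeated Game

**Definition 1.** The *repeated channel allocation game* has $N$ agents and $C$ channels. Each round $t=0,1,\dots$ proceeds as follows.

1. A signal $k_t$ is drawn uniformly from $\{0,\dots,K-1\}$, independently of the past. Each agent independently receives it with probability $1-p$, and otherwise sees a blank.
2. Each agent stays quiet or transmits on one channel. She gets $0$ if she is quiet, $1$ if she is alone on her channel, and $-c<0$ otherwise.
3. All agents see whether each channel was idle, carried a success, or had a collision. They do not see who transmitted.

Payoffs in round $t$ are weighted by $\delta^t$, where $0<\delta<1$. The agents know the parameters and use the same numbering of rounds and channels.

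The signal is *perfect* if $p=0$ and *lossy* if $0<p<1$. We write
$$H=\frac1{1-\delta},\qquad \rho=\frac NC,\qquad q=\frac c{1+c},\qquad \lambda=\ln\frac1q .$$
Constants hidden in $O(\cdot)$ depend only on $c$ and $p$.

The largest possible sum of payoffs is $CH$. Agents with distinct programs can attain it in equilibrium. Identical agents are restricted to *symmetric* profiles, in which everybody uses the same behavior strategy.

**Definition 2.** The *efficiency* of a strategy profile is the expected sum of payoffs divided by $CH$. Let $\eta^*$ be the supremum of the efficiency over all symmetric Nash equilibria. The *price of anonymity* of the game is $1/\eta^*$.

Our upper bounds on efficiency also hold for *smart* signals. By this we mean that $k_t$ is drawn from a finite set by an arbitrary randomized rule, which may depend on all earlier signals and channel outcomes.

### 2.2 Scrambles

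A channel that is known to be idle invites deviations. We keep such channels occupied in a way that profits nobody.

**Definition 3.** A set of $n\ge2$ agents *scrambles* on $r$ channels if each agent independently chooses each of these channels with probability $a_n=1-q^{1/(n-1)}$, and stays quiet with probability $1-ra_n$.

Since $a_n<\lambda/(n-1)$, the probability of staying quiet is positive if $r=1$ or $\lambda r\le n-1$. A participant who transmits is alone with probability $q$. Her expected payoff is therefore $q-c(1-q)=0$.

Suppose that $\rho\ge\lambda+3$. If some agents transmit on distinct channels and all the others scramble on the remaining channels, we obtain a Nash equilibrium of the stage game. It pays 1 to the former and 0 to the latter.

### 2.3 Main Result

**Theorem 1.** *For every $c>0$ and $0<p<1$ there is a constant $A$ with the following property. Let $C\ge2$, let $B=\min\{H,\sqrt\rho\}\ge A$, and let $K$ be a power of two with $\log_2K\ge A\ln^2B$. Then*
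$$\frac1{\eta^*}=\left(\frac NC\right)^{\gamma}\left(1+O\!\left(\frac{\ln B}{B}\right)\right),\qquad \gamma=\frac{\ln\delta}{\ln(1-p)} .$$
*The estimate is attained by a symmetric sequential equilibrium in which, almost surely, every agent succeeds in a fraction $C/N$ of all rounds. A smart signal cannot improve on it.*

The main case is $\rho\ge H^2$, and we assume it in Sections 3–5. There we also assume that $H$ exceeds a sufficiently large constant depending on $c$ and $p$. The proof is completed in Section 6.2.

## 3. Allocation Protocol

Fix a constant $\mu\ge4$ with $e^{-\mu/3}\le c/(4(3+c))$, and put
$$\mu'=\frac{\mu}{1-p},\qquad \beta=\tfrac12e^{-4\mu'},\qquad \ell=\lceil\log_2H\rceil,\qquad J=\lceil\beta^{-4}\ln H\rceil .$$
We read the first $\ell J$ bits of each signal as $J$ independent *words* of $\ell$ bits.

Time is divided into *cycles* of a fixed length $L$, given below. Cycles are grouped into *epochs*, and the $u$-th epoch has $u$ cycles. At the start of an epoch, the past is ignored and all channels are *vacant*.

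An agent who becomes the *owner* of a channel transmits on it until the epoch ends. Except in the claim rounds described below, the agents who are neither owners nor under test scramble on the channels that are neither owned nor under test.

A cycle that starts with $R_0>0$ vacant channels, and hence with $n=N-C+R_0$ non-owners, begins with a waiting period.

1. **Waiting.** This takes $m$ rounds, where $m$ is the largest integer such that
$$M:=n(1-p)^m\ge R_0H^2 .$$
We have $m\ge0$ because $n/R_0\ge\rho$. A non-owner who receives all $m$ signals is a *candidate*.

Then come up to $J$ *trials*. They stop early if the number $R$ of vacant channels falls below $R_0/H$. Trial $j$ consists of the following steps.

2. **Screening.** This takes $w$ rounds, where $w$ is the largest integer such that $M(1-p)^w\ge\mu R$. A candidate who is not yet an owner and receives all $w$ signals is an *insider*. The *key* is the bitwise sum modulo 2 of the $j$-th words of all signals in the waiting period and in this screening.

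3. **Claim.** In one round, every insider transmits on a uniformly random vacant channel. The other non-owners stay quiet. Let $s$ be the number of successes on vacant channels. If $s\ge2$ and $R-s\ne1$, these $s$ successful agents become *claimants*. Otherwise the trial ends.

4. **Test.** This takes $\ell$ rounds. Arrange the $s$ claimed channels cyclically, in the order of their numbers. In the $i$-th round, each claimant transmits on the channel she claimed if the $i$-th bit of the key is 0, and on the next claimed channel if it is 1. After the test, each claimant owns the channel she claimed.

If an owned channel or a channel under test ever shows anything but a success, the epoch *collapses*. All agents then scramble on all channels until the epoch ends.

The rule in step 3 ensures that $R$ never equals 1. The definitions give
$$\frac{1-p}{H^3}\le(1-p)^w<\frac{\mu'R}{M}\le\frac{\mu'}{H^2}. \tag{1}$$
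Thus $w\ge1$, and all trials have length at most some integer $\tau=O(\ln H)$. We set
$$L=\left\lceil\frac{\ln N}{\ln(1/(1-p))}\right\rceil+J\tau+\lceil H\ln H\rceil ,$$
so that at least $H\ln H$ rounds of a cycle remain after its last trial.

## 4. Rationality

In this section we show that no agent gains by leaving the protocol.

**Theorem 2.** *There is a symmetric sequential equilibrium whose play is that of the protocol of Section 3.*

The proof has four steps:

1. We estimate the channel loads in a claim round when the number of candidates is typical (Lemma 3).
2. We show that an agent believes this number to be typical, whatever she has observed (Lemma 4).
3. We deduce that the protocol is a Nash equilibrium of each epoch (Lemma 5).
4. We complete it to a sequential equilibrium.

A candidate who is not an owner claims a given vacant channel with probability $b=(1-p)^w/R$, independently of the other candidates. Note that $\mu\le bM<\mu'$.

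**Lemma 3.** *Consider the claims made by $Y$ such candidates, where $M/3\le Y\le2M$.*

*(a) A given vacant channel receives no claim with probability at most $e^{-\mu/3}$.*

*(b) Any prescribed loads from $\{0,1,2\}$ on $r$ given vacant channels occur with probability at least $\beta^r$.*

*Proof.* Part (a) follows from $(1-b)^Y\le e^{-bM/3}$. For (b), let $d$ be the sum of the loads. Then $d\le2R_0\le M/12$, and the multinomial probability is at least
$$2^{-r}\big((Y-d)b\big)^d(1-rb)^Y .$$
Here $(Y-d)b\ge bM/4\ge1$. By (1) we have $rb\le1/2$, so $(1-rb)^Y\ge e^{-2rbY}\ge e^{-4\mu'r}$. $\square$

**Lemma 4.** *Suppose that all agents except possibly $i$ follow the protocol. Consider any history of $i$ at which she is a non-owner in a claim round. If she transmits on a vacant channel, then, conditional on this history, she succeeds with probability at most $c/(2(3+c))$. She becomes a claimant with probability at least $\beta^4/2$.*

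*Proof.* Let $Y_0$ be the number of candidates other than $i$ in the current cycle. It is binomial with mean in $[M-1,M]$. By the Chernoff bounds, the event $G=\{M/2\le Y_0\le2M\}$ fails with probability at most $2e^{-M/10}$. At most $R_0$ candidates become owners, so on $G$ Lemma 3 applies to the other agents in every trial of the cycle.

The likelihood of $i$'s history depends on $Y_0$ only through the outcomes of the earlier claim rounds of this cycle. Whatever $i$ did in such a round, its outcome is produced by some loads of the other agents in $\{0,1,2\}$. On $G$, it therefore has conditional probability at least $\beta^{R_0}$. Bayes' rule gives
$$\Pr(\text{not }G\mid\text{history})\le4e^{-M/10}\beta^{-R_0J}\le4\exp\!\Big(-R_0\big(\tfrac{H^2}{10}-J\ln\tfrac1\beta\big)\Big).$$
For large $H$ this is at most $e^{-\mu/3}$, which is less than $1/2$. By Lemma 3(a), agent $i$ succeeds with probability at most $2e^{-\mu/3}$, as required.

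For the second claim, prescribe load 0 for the other agents on her channel. If $R\le3$, prescribe load 1 on every other vacant channel. If $R\ge4$, prescribe loads $1,0,0$ on three other vacant channels. In both cases $s\ge2$ and $R-s\neq1$, so she becomes a claimant. On $G$, this has probability at least $\beta^4$. $\square$

**Lemma 5.** *The protocol is a Nash equilibrium of the finite game consisting of one epoch.*

*Proof.* Suppose that everybody except $i$ follows the protocol. After a collapse, every action of $i$ is optimal and has expected payoff 0. We treat her other histories by backward induction, including those that follow her own deviations.

Call $i$ an *impostor* if she is under test without being an insider. We let an impostor play optimally, and show that following the protocol is optimal at all other histories. Optimal continuation values are nonnegative, because she can always stay quiet.

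*Owners and insiders under test.* The protocol gives her payoff 1 in every remaining round of the epoch. This is the maximum possible.

*Impostors.* She has missed a signal that enters the key. The $j$-th word of that signal has influenced nothing before the present test, so the key is uniform given all she knew when the test began. In each test round, the other claimants leave one channel free. It is equally likely to be either of two distinct channels, and the epoch collapses unless she transmits on it. A transmission on any other channel has negative expected payoff. Her value at the start of the test is thus at most
$$\sum_{u\ge1}2^{-u}+2^{-\ell}H\le2 .$$

*Scrambling agents.* Every action within the scramble has expected payoff 0 and no effect on later play. Any other transmission costs $c$ and causes a collapse.

*Non-owners in a claim round.* We first bound her continuation value if she does not become a claimant in this round. By induction, it is the value of following the protocol afterwards. By (1), she is an insider in a later trial of this cycle with probability at most $J\mu'/H^2$, and she then earns at most $H$.

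Otherwise she is still a non-owner at the end of the cycle. If $R$ channels are vacant at that time, the $N-C+R$ non-owners are in identical positions and together earn at most $RH$. Her value is then at most $RH/(N-C+R)\le H/\rho\le1/H$. In total, her continuation value lies between 0 and
$$\varepsilon=(J\mu'+1)/H=O(\ln H/H).$$

Transmitting on an owned channel costs $c$ and causes a collapse, so only claims need to be considered. If she is not an insider, let $\theta$ be the probability that a claim succeeds. By Lemma 4 and the bound for impostors, claiming is worth at most
$$3\theta-c(1-\theta)+\varepsilon\le-c/2+\varepsilon<0 ,$$
so she prefers to stay quiet.

If she is an insider, becoming a claimant gives her payoff 1 for at least $H$ further rounds, which is worth at least $H/2$. By Lemma 4, claiming is worth at least $\beta^4H/4-c>\varepsilon$, so she prefers to claim. The other insiders choose uniformly, and channel numbers play no role in her later payoffs. She is therefore indifferent among the vacant channels. $\square$

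We can now finish the proof of Theorem 2, by an argument familiar from games with private monitoring (Sekiguchi, 1997; Kandori & Matsushima, 1998). Within an epoch, an agent's histories are of three kinds:

1. those that follow a collapse;
2. those with no collapse, in which all her own actions had positive probability under the protocol;
3. all the others.

Every history of the second kind has positive probability under the protocol. Indeed, the other agents can produce any loads in $\{0,1,2\}$ both in a scramble and in a claim round.

At histories of the first two kinds, fix the behavior to be that of the protocol, with small uniform trembles. At histories of the third kind, take a symmetric equilibrium of the resulting finite agent-form game, with the same trembles imposed. Let the trembles vanish, and pass to a convergent subsequence of strategies and beliefs.

The limit is consistent in the sense of Kreps and Wilson (1982). Its play is that of the protocol, since an agent reaches a history of the third kind only by deviating. No one-step deviation is profitable. At the first kind of history this holds because a stage equilibrium is repeated, at the second by Lemma 5, and at the third by construction. The limit is therefore a sequential equilibrium of the epoch.

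Epochs start at fixed times and ignore one another, so their concatenation is a sequential equilibrium of the repeated game. This proves Theorem 2.

## 5. Convergence and Fairness

### 5.1 Convergence

Let $m_0$ be the length of the first waiting period. It is the largest integer with $\rho(1-p)^{m_0}\ge H^2$. Since $\delta=(1-p)^\gamma$ and $\gamma=O(1/H)$,
$$\rho^{-\gamma}\le\delta^{m_0}\le\rho^{-\gamma}H^{2\gamma}/\delta=\rho^{-\gamma}\big(1+O(\ln H/H)\big). \tag{2}$$
Once this period is over, almost nothing more is lost.

**Theorem 6.** *The protocol has efficiency at least $\delta^{m_0}\big(1-O(\ln H/H)\big)$.*

*Proof.* Consider any cycle, and let $R_j$ be the number of vacant channels after $j$ trials. If the trials have stopped, let $R_j=R_{j-1}$. With probability at least $1-1/H$, the number of candidates lies in $[M/2,2M]$. In that case each trial gives each vacant channel an owner with probability at least $\beta^4$. To see this, apply Lemma 3(b) with all loads equal to 1 if $R\le3$, and with loads $1,1,0,0$ if $R\ge4$. Allowing for the early stop, we get
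$$E[R_j]\le R_0\big((1-\beta^4)^j+2/H\big),\qquad E[R_J]\le3R_0/H. \tag{3}$$

Now take the first cycle, which is also the first epoch. Its waiting period has expected welfare 0. Later epochs have nonnegative expected welfare by Lemma 5. By (1), the expected number of claims in a trial is at most $\mu'C$. Measured from round $m_0$, the expected welfare therefore falls short of $CH$ by at most
$$\tau\sum_{j<J}E[R_j]+c\mu'CJ+H\,E[R_J]+CH\delta^{H\ln H}.$$
The four terms account for channels that are vacant during trials, collisions of claims, channels that stay vacant, and the rounds after the epoch. Each term is $O(C\ln H)$. $\square$

### 5.2 Fairness

Call an action profile an *allocation* if every channel has exactly one transmitter. Each allocation is a Nash equilibrium of the stage game. The uniform distribution over allocations is thus a correlated equilibrium. It is efficient and gives every agent the same payoff $C/N$.

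**Theorem 7.** *Almost surely, the empirical distribution of play under the protocol converges to the uniform distribution over allocations.*

*Proof.* By (3), the expected number of vacant channels after $i$ cycles of an epoch is at most $C(3/H)^i$. In expectation, at most $2C$ cycles of an epoch therefore start with a vacant channel. An allocation is played throughout every other cycle.

Let $P$ be the number of allocations, and let $Z_u$ count the rounds of epoch $u$ in which a given allocation is played. By the symmetry among agents, $E[Z_u]$ is the same for all allocations. Hence $|E[Z_u]-uL/P|\le2CL$.

The variables $Z_u$ are independent and $0\le Z_u\le uL$, so $\sum_u\operatorname{Var}(Z_u)/u^4<\infty$. The first $u$ epochs have $Lu(u+1)/2$ rounds. By Kolmogorov's strong law, the frequency of the allocation at the ends of epochs tends to $1/P$ almost surely. The length of an epoch is a vanishing fraction of the elapsed time, so the same holds at all times. $\square$

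## 6. Optimality

We now bound the efficiency of every symmetric Nash equilibrium. In Lemmas 8 and 9 and Theorems 10 and 11, $C\ge1$ is arbitrary and the signal may be smart.

### 6.1 Two Constraints on Every Equilibrium

Fix a symmetric Nash equilibrium. Let $h_t$ consist of the true signals $k_0,\dots,k_t$ and the channel outcomes before round $t$. Let $X_t$ be the number of transmissions in round $t$, and put $D=CH/q$.

**Lemma 8.** *For every $t$, we have $E\big[\sum_{s\ge t}\delta^{s-t}X_s\big]\le D$. If $p=0$, the same holds conditional on $h_t$.*

*Proof.* An agent can stay quiet from round $t$ on, so her expected payoff from then on is nonnegative. If $p=0$ she knows $h_t$, and this holds conditional on $h_t$. The payoffs in round $s$ sum to at most $(1+c)C-cX_s$. Summing over agents and rounds gives the claim. $\square$

Call an agent *fresh* at $t$ if she has received all of $k_0,\dots,k_t$ and has not transmitted before round $t$. Her information is then exactly $h_t$. Let $F_t$ be the number of fresh agents, and let $f_t=E[F_t\mid h_t]$. When $f_t>0$, let $v(h_t)\ge0$ be the equilibrium continuation payoff of a fresh agent.

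**Lemma 9.** *Suppose that $f_t>0$.*

*(a) We have $f_t\,v(h_t)\le CH$.*

*(b) Conditional on $h_t$ and on making her first transmission in round $t$, any agent has expected continuation payoff at most $v(h_t)$.*

*Proof.* The fresh agents together earn at most $C$ per round, which gives (a).

For (b), fix $h_t$. The probability of the agents' private histories is proportional to a product of one factor per agent and the indicator that their actions produce the outcomes in $h_t$. If agent $i$ has always been quiet, this indicator does not involve her. The conditional distribution of the other agents' histories is thus the same whichever signals she has missed.

A fresh agent can therefore pretend to have missed any set of signals, play as such an agent would, and obtain that agent's conditional payoff. Her own history has positive probability, so in equilibrium this yields at most $v(h_t)$. $\square$

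### 6.2 Lossy Signal

As long as many agents are fresh, Lemma 9 says that nobody can gain much by starting to transmit. The waiting period of our protocol is therefore unavoidable.

**Theorem 10.** *Let $0<p<1$, $H\ge2/p$ and $\rho\ge H^2$. Every symmetric Nash equilibrium has efficiency at most*
$$\delta^{m_0}\left(1+\frac{16}{p^2qH}\right).$$

*Proof.* Let $I_t$ be the number of agents who have received all of $k_0,\dots,k_t$. It is binomial with mean $n_t=N(1-p)^{t+1}$. The inequality $(z-a)_+\le z^2/(4a)$, with $z=n_t-I_t$ and $a=n_t/2$, gives $E(n_t/2-I_t)_+\le1/2$.

An agent counted in $I_t-F_t$ transmitted in some round $s<t$ and then received the next $t-s$ signals. By Lemma 8,
$$E[I_t-F_t]\le\sum_{s<t}D(1-p)^{t-s}\le D(1-p)/p .$$
Since $D\ge1$, these bounds and Jensen's inequality give $E(n_t/2-f_t)_+\le D/p$. Hence
$$\Pr(f_t<n_t/4)\le\frac{4D}{pn_t}. \tag{4}$$

Let $S$ be the first $t$ such that $f_t<n_t/4$ or $t=m_0$. We divide the agents according to the time of their first transmission.

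The agents who do not transmit before $S$ together earn at most $\delta^SCH$. By (4),
$$E[\delta^S]\le\delta^{m_0}+\sum_{t<m_0}\delta^t\frac{4D}{pn_t}.$$
An agent who first transmits at $t<S$ has conditional expected payoff at most $\delta^t\cdot4CH/n_t$, by Lemma 9. The expected number of such agents is at most $E[X_t]\le D$. Adding the two contributions, the efficiency is at most
$$\delta^{m_0}+\frac{8D}{pN}\sum_{t<m_0}\frac{\delta^t}{(1-p)^{t+1}}\le\delta^{m_0}\left(1+\frac{8D}{pN(1-p)^{m_0}(\delta-1+p)}\right).$$
The theorem follows from $N(1-p)^{m_0}\ge CH^2$ and $\delta-1+p\ge p/2$. $\square$

*Proof of Theorem 1.* If $\rho\ge H^2$, then $B=H$. Combine Theorems 2, 6, 7 and 10 with (2), and note that the protocol needs $\ell J=O(\ln^2B)$ bits per signal.

If $H>\sqrt\rho$, we use the interleaving device of Ellison (1994). Let $T$ be the least integer with $1/(1-\delta^T)\le\sqrt\rho$. Then $T\ge2$ and $1-\delta^T\le2(1-\delta^{T-1})$, so $1/(1-\delta^T)\ge\sqrt\rho/2$.

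On each residue class of rounds modulo $T$, play an independent copy of the equilibrium for discount factor $\delta^T$. The result is a symmetric sequential equilibrium with the same efficiency and long-run play as each copy. By Theorem 6 and (2), that efficiency is $1-O(\ln\rho/\sqrt\rho)$. In this range $\rho^{-\gamma}=1-O(\ln\rho/\sqrt\rho)$ as well, and no efficiency exceeds 1. $\square$

### 6.3 Perfect Signal

When $p=0$, an agent stops being fresh only by transmitting. Lemma 8 limits how quickly this can happen.

**Theorem 11.** *If $p=0$, then for all $N$, $C$ and $\delta$, every symmetric Nash equilibrium has efficiency at most*
$$10\exp\left(-\frac{q(1-\delta)N}{44\,C}\right).$$

*Proof.* Let $\alpha_t$ be the probability with which a fresh agent transmits at $h_t$, and let $\pi_t=\prod_{s<t}(1-\alpha_s)$. Let $S$ be the first $t$ with $\pi_{t+1}<1/2$, and put $\delta^\infty=0$.

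We first show that the efficiency is at most $2E[\delta^S]$. For $t<S$, a fresh agent stays quiet with probability $\pi_{t+1}/\pi_t>0$, so staying quiet is optimal for her. Therefore
$$\delta^t\,v(h_t)\,\mathbf 1\{i\text{ is fresh at }t\}/\pi_t ,$$
stopped at $S$, is a bounded martingale with respect to the information of agent $i$. It tends to 0 if $S=\infty$. Its expectation is her equilibrium payoff. Sum over $i$, and use $\pi_S\ge1/2$ and Lemma 9(a). The welfare is at most $2E[\delta^Sf_Sv(h_S)]\le2CH\,E[\delta^S]$.

Next we show that reaching $S$ requires many transmissions. We may assume that each agent draws an independent uniform $\xi_i\in[0,1]$, and first transmits in the first round $t$ with $\pi_{t+1}<\xi_i$. Agents with $\xi_i\le1/2$ are fresh at every $t\le S$.

Let $\mathcal E$ be the event that there are fewer than $N/4$ such agents. By Hoeffding's inequality, $\Pr(\mathcal E)\le e^{-N/8}$. By Doob's maximal inequality, outside an event of probability $2e^{-N/8}$ we have $\Pr(\mathcal E\mid h_t)\le1/2$ for all $t$, and hence $f_t\ge N/8$ for all $t\le S$. Put $x_t=E[X_t\mid h_t]\ge\alpha_tf_t$. Outside the exceptional event, if $S$ is finite,
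$$\sum_{t\le S}x_t\ge\frac N8\sum_{t\le S}\alpha_t\ge\frac N8(1-\pi_{S+1})\ge\frac N{16}. \tag{5}$$

Finally, let $T_0=0$, and let $T_{j+1}$ be the first $t\ge T_j$ with $\sum_{s=T_j}^tx_s\ge eD$. If $T_j$ is finite, then
$$eD\,\delta^{T_{j+1}-T_j}\le\sum_{s\ge T_j}\delta^{s-T_j}x_s .$$
By Lemma 8, the right side has conditional expectation at most $D$. Induction gives $E[\delta^{T_j}]\le e^{-j}$.

If $S<T_j$, then $\sum_{t\le S}x_t<jeD$. For $j=\lfloor N/(16eD)\rfloor$ this contradicts (5). Thus
$$E[\delta^S]\le e^{-j}+2e^{-N/8}\le(e+2)\,e^{-N/(44D)},$$
and the theorem follows. $\square$

The proof only needs every agent to know what a quiet agent observes. For $C=1$, it therefore also covers the binary feedback of Cigler and Faltings (2013).

### 6.4 Patient Agents

By Theorem 11, efficiency with a perfect signal tends to 0 when $H/\rho\to0$. The next theorem shows that it tends to 1 when $H/\rho\to\infty$, provided that $\rho$ is large and at least $\ln C$. The equilibrium does not use the signal.

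**Theorem 12.** *There is a constant $A'$, depending only on $c$, such that for all $p$, all $C\ge1$ and all $\rho\ge A'$,*
$$\eta^*\ge1-A'\,\frac{\rho+\ln C}{H}.$$

*Proof.* Scrambling forever has efficiency 0, so we may assume that $H\ge A'(\rho+\ln C)$. The agents will first obtain distinct names and then receive promised payoffs.

*Paying the promises.* Number the pairs (round, channel) consecutively, and offer pair $z$ to the agent named $z\bmod N$. The offers to an agent are worth at least $\sum_{u\ge1}\delta^{u\rho}\ge H/\rho-1$. Consecutive offers are at most $\lceil\rho\rceil$ rounds apart, and $\delta^{\lceil\rho\rceil}\ge1/2$. Each offer is thus worth no more than all later ones together, so a greedy choice of offers yields any value in $[0,H/\rho-1]$ exactly. In each round, the agents without a chosen offer scramble on the remaining channels. This is a fixed sequence of stage equilibria.

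*Naming.* A public counter $n$ starts at $N$. While $n\ge2$, the unnamed agents scramble on the first
$$r_n=\min\big\{C,\max\{1,\lfloor(n-1)/(\lambda+1)\rfloor\}\big\}$$
channels, and the named agents stay quiet. Each success, in the order of the channels, gives its transmitter the next name and lowers the counter by one. Since $r_n\le n-1$, the counter stays positive.

In the round $T$ in which the counter is 1, the last unnamed agent transmits on channel 1 and takes the last name. Payment starts in round $T+1$. If channel 1 shows no success in round $T$, or if a channel that should be idle is used, everybody scrambles forever.

Each of the $r_n$ channels has a success with probability at least $(n-1)a_nq\ge q(1-q)$, even if one unnamed agent stays quiet. As $r_n$ is nondecreasing, $\Phi(n)=\sum_{i=2}^n1/r_i$ falls by at least $q(1-q)$ per round in expectation. The expected time until $T$ is therefore at most $\Phi(N)/(q(1-q))$. Put
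$$\theta=\frac1H\left(1+\frac{\Phi(N)}{q(1-q)}\right)=O\!\left(\frac{\rho+\ln C}{H}\right).$$
Let $d_n$ be the expected discount factor until $T$ from counter $n$. Let $d_n'$ be the same quantity when one unnamed agent always stays quiet. Then $\delta d_n\ge1-\theta$ and $\delta d'_n\ge1-\theta$.

*The promises.* We measure them at round $T$. The last agent is promised $y=(H/\rho-2)/(1+2\theta/q)$, including her success in round $T$. An agent named at counter $n$ is promised the solution $y_n$ of
$$q\,g_n\,y_n+(1-q)\,g'_n\,y=d'_n\,y. \tag{6}$$
Here $n'$ denotes the next value of the counter, $g_n$ is the expectation of $\delta d_{n'}$ given that she transmits and succeeds, and $g'_n$ is the expectation of $\delta d'_{n'}$ given that she transmits and collides.

The numbers $g_n,g'_n,d'_n$ lie in $[1-\theta,1]$. For large $A'$ we have $\theta\le q^2/4$ and $y\ge4$. Then (6) gives $|y_n-y|\le2\theta y/q$, so all promises lie in $[2,H/\rho-2]$. They can be paid from round $T+1$, because $H/\rho-2\le\delta(H/\rho-1)$.

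*Incentives.* By (6), an unnamed agent is indifferent among the actions of the scramble, and her value is $d'_ny$. Using a channel that should be idle, or deviating in round $T$, yields at most 1. This is less than any agent's value.

It remains to consider a named agent with promise $y'$ who joins the scramble. Her expected stage payoff is negative. She succeeds with probability $(1-a_n)^n\ge q^2$, and the counter is then smaller than the number of unnamed agents. In that case round $T$ must end in a collision, and the scrambles until then remain unprofitable for her. Her continuation value is then at most 1. The deviation is thus worth at most
$$q^2+(1-q^2)y'\le(1-q^2/2)y'<(1-\theta)y' ,$$
whereas conforming is worth at least $(1-\theta)y'$.

The profile is therefore a symmetric Nash equilibrium. Its efficiency is $\rho\,d'_Ny/H=1-O((\rho+\ln C)/H)$, with a constant that depends only on $c$. $\square$

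## 7. Related Work

The closest work is that of Cigler and Faltings (2013, 2014), from whom we take the game, the game-independent signal and the price of anonymity. Their second paper shows that every convention has a symmetric equilibrium implementation, and evaluates specific conventions. Danassis and Faltings (2019) obtain an approximate subgame-perfect equilibrium for $\delta$ close to 1. They use only one bit of feedback per round, but rely on monitoring authorities, and their bound on the convergence time is at least of order $NC$. In contrast, our equilibrium is exact and is enforced by the agents themselves, and our lower bounds on the price of anonymity cover all symmetric equilibria.

Crawford and Haller (1990) initiated the study of repeated games under symmetry constraints. Bhaskar (2000) showed for two players that egalitarian continuation play speeds up symmetry breaking. Kuzmics, Palfrey, and Rogers (2014) analyzed symmetric play in repeated allocation games. Theorem 12 is a quantitative version of the egalitarian idea for many agents and anonymous feedback, and it delivers payoffs by time-sharing in the manner of Sorin (1986). Theorem 11 shows that, with a perfect signal, no idea can remove the linear dependence of the horizon on $N/C$.

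Fiat, Mansour, and Nadav (2007) and Babaioff and Oren (2018) bound the cost of symmetric equilibria when each agent needs a resource once and then leaves. Our agents never leave, and each of them always wants more. Pai, Roth, and Ullman (2014) show that cooperation fails in large repeated games when a single deviation barely affects what others observe. The obstacle in Theorem 11 is different, since asymmetric equilibria of our game are fully efficient. It is also known that less information can help in repeated games. Sugaya and Wolitzky (2018) show this for information about rivals' behavior in cartels. In our game the lost information concerns neither behavior nor payoffs.

The protocol borrows ideas from computer security. Maurer (1993) derived secret keys from noisy reception of a public random source. Newsome, Shi, Song, and Perrig (2004) exposed false identities using the fact that a radio occupies one channel at a time. Gilbert and Zheng (2013) combined such tests with secret channel hopping. Private lotteries with publicly verifiable winners appear in Algorand (Gilad, Hemo, Micali, Vlachos, & Zeldovich, 2017), where they rest on registered keys and cryptographic assumptions. All these works assume that some participants are honest. Here every participant is self-interested and computationally unbounded.

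## 8. Conclusions

We have determined what identical rational agents can achieve in the repeated channel allocation game with a coordination signal alone. A perfect signal cannot prevent the loss of almost all welfare unless the horizon is at least of order $N/C$. A lossy signal selects a few agents at no cost and lets them prove that they were selected. A logarithmic horizon then suffices, and the price of anonymity is asymptotically $(N/C)^{\ln\delta/\ln(1-p)}$. Over the lossy link, a random signal is asymptotically as good as any smart one.

Three questions remain. Our test needs two channels, so for $C=1$ we have proved only one direction of Theorem 1. We also do not know whether signal errors that go unnoticed help as much as missed signals do. Finally, a quiet agent in the original model of Cigler and Faltings hears only the channel she chooses to monitor. This restriction itself creates private information, and it would be interesting to know whether it can take the place of a lossy signal.
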